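\documentclass[12pt,runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\SOA}{\mathrm{SO}(\forall)}
\newcommand{\cmin}{\mathbf{min}}
\newcommand{\cmax}{\mathbf{max}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Inf}{\mathrm{I}}

\begin{document}

\title{Second-Order Logic with a Universal First-Order Part Does Not Collapse to Its Second Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Second-Order Logic with a Universal First-Order Part}
\institute{}
\maketitle

\begin{abstract}
We study $\SOA$, the second-order sentences whose first-order part is universal, on all finite structures. This logic contains SO-HORN and SO-EHORN, which need at most two blocks of second-order quantifiers. We show that two blocks do not suffice in general: the inclusions $\Sigma_1(\forall)\subset\Pi_2(\forall)\subset\Sigma_3(\forall)$ are strict. No complexity assumption and no bound on arities is needed. On ordered structures these fragments capture NP, $\Pi_2^p$ and $\Sigma_3^p$; our separation uses unordered structures. More strongly, for every $r$ there is a $\Sigma_3(\forall)$ sentence that cannot be expressed in $\SOA$ with any number of alternations if the universal relation variables lying between existential ones have arity at most $r$. The proof rests on a Ramsey-type theorem with polynomial bounds. As an application, the extended logic of a finite set of Boolean relations containing equality and the constants collapses to two blocks if and only if the set is Horn, dual Horn, Krom or affine.
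\end{abstract}

\section{Introduction}

By the theorems of Fagin \cite{fagin} and Stockmeyer \cite{stock}, the prefix classes of second-order logic capture the levels of the polynomial hierarchy. Restricting the first-order part can make the prefix collapse. Gr\"adel \cite{gradel} proved that every SO-HORN sentence is equivalent to an existential one. Feng and Zhao \cite{fz} studied the extended logic SO-EHORN, where the Horn condition applies only to the existentially quantified relations. They proved that its revised version SO-EHORN$^r$ captures co-NP and collapses to the prefix $\forall\exists$ on all finite structures.

SO-HORN and SO-EHORN impose two restrictions: the first-order part is universal, and its clauses have a special shape. Keeping only the first gives the logic $\SOA$. Its existential fragment is strict NP \cite{kv}, and its dual was studied by Rosen \cite{rosen}. It is natural to ask whether the clause shape is needed for a collapse. On ordered structures this is an open problem of complexity theory, because a successor relation allows the first-order part to be made universal whenever the last second-order block is existential \cite{leivant}. That normal form fails on unordered structures \cite{egg}, so there one may hope for an unconditional answer.

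In this paper we show that the collapse to $\forall\exists$ fails for $\SOA$. There is a sentence with prefix $\exists\forall\exists$ that is not equivalent to any $\SOA$ sentence with prefix $\forall\exists$, whatever the arities of its relation variables. This is the case $r=0$ of a stronger result. For every $r$ we give a sentence with prefix $\exists\forall\exists$ and a single universal relation variable, of arity $r+1$. It has no equivalent in $\SOA$ in which all universal relation variables lying between existential ones have arity at most $r$. The number of alternations and all other arities are unrestricted, and the vocabulary does not depend on $r$. We then determine exactly which Boolean clause shapes share the collapse of extended Horn logic. We do not separate the levels above the third, and our results do not separate complexity classes.

The unconditional hierarchy theorems for second-order logic that we know of bound the arity of all quantified relations. The alternation hierarchy is strict for monadic second-order logic \cite{mst}. The arity hierarchy of Ajtai \cite{ajtai} uses vocabularies of growing arity, and the hierarchy of Makowsky and Pnueli \cite{mp} bounds arity and alternation together. For properties closed under extensions, Dawar and Sankaran \cite{ds} proved that no fixed number of first-order alternations suffices.

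Our main tool concerns graphs with no clique of size $m$. We construct such graphs in which every labelling of the small cliques is locally consistent with some labelling of a clique of size $m$. This is in the spirit of Folkman's theorem \cite{folkman}, but we need bounds polynomial in the length of the labels. The graphs use an address split into shares, as in the generalized addressing function of \cite{bgkl}. The proof borrows the ideas of measuring regularity by entropy \cite{tao}, of regularizing by random samples \cite{ishigami}, and of removing correlations by conditioning \cite{rt}.

Section 2 fixes notation. Section 3 proves the combinatorial theorem. Section 4 derives the separations for $\SOA$, and Section 5 classifies the extended logics. Section 6 concludes.

\section{Preliminaries}

Vocabularies are finite and consist of relation symbols of positive arity and constant symbols. Structures are finite and nonempty, and equivalence means equivalence on all finite structures. For two logics, $\mathcal L_1\subset\mathcal L_2$ means that $\mathcal L_2$ is strictly more expressive. We write $[n]=\{1,\dots,n\}$.

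\begin{definition}
$\SOA$ is the set of sentences
\[
Q_1R_1\cdots Q_qR_q\,\forall\bar x\,\theta
\]
where $Q_i\in\{\forall,\exists\}$, the $R_i$ are relation variables and $\theta$ is quantifier-free. The fragments with second-order prefix in $\exists^*$, $\forall^*\exists^*$ and $\exists^*\forall^*\exists^*$ are denoted by $\Sigma_1(\forall)$, $\Pi_2(\forall)$ and $\Sigma_3(\forall)$.

A universal relation variable is \emph{inner} if the prefix has an existential variable on each side of it. $\SOA_r$ is the set of sentences whose inner variables all have arity at most $r$.
\end{definition}

In particular, $\Pi_2(\forall)$ is contained in $\SOA_0$.

All random variables below take finitely many values. We write $\Ent(X\mid Y)$ for conditional entropy in bits, and
\[
\Inf(X;W\mid Y)=\Ent(X\mid Y)-\Ent(X\mid Y,W).
\]
We use the chain rule and the fact that conditioning does not increase entropy. The \emph{distance} between two distributions is their total variation distance. It does not increase when the same randomized map is applied to both. We also need the following form of Pinsker's inequality \cite{ct}. Given $(Y,W)$, draw $X'$ from the conditional distribution of $X$ given $Y$. Then $(X',Y,W)$ and $(X,Y,W)$ are at distance at most
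\begin{equation}\label{eq:pinsker}
\sqrt{\Inf(X;W\mid Y)/2}.
\end{equation}

\section{Virtual cliques}

\begin{definition}
Let $m\ge2$ and $Q\ge1$. An \emph{address} is a tuple $\ell\in[Q]^m$. The vertices of the graph $G(m,Q)$ are the triples $(v,i,f)$ consisting of
\begin{description}
\item[1)] a \emph{part} $v\in[m]$,
\item[2)] a \emph{share} $i\in[Q]$,
\item[3)] a function $f:\{\ell\in[Q]^m\mid\ell_v=i\}\to[m-1]$.
\end{description}
The vertex is \emph{active} at the addresses where $f$ is defined. Vertices $(v,i,f)$ and $(v',i',f')$ are adjacent if $v\ne v'$ and $f(\ell)\neq f'(\ell)$ at every address where both are active.
\end{definition}

The \emph{type} of a clique is the set of parts of its vertices. There is no clique of type $[m]$. Its $m$ shares would form an address at which all its vertices are active and take distinct values in $[m-1]$.

\begin{definition}
A \emph{$(k,b)$-labelling} $\chi$ assigns a string in $\{0,1\}^b$ to every clique of size at most $k$, including the empty one. A \emph{virtual clique} for $\chi$ is a map
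\[
\chi^*:\{T\subseteq[m]\mid |T|\le k\}\to\{0,1\}^b
\]
such that for every $U\subseteq[m]$ with $|U|\le k$ there is a clique $\{z_v\mid v\in U\}$, with $z_v$ in part $v$, satisfying
\[
\chi(\{z_v\mid v\in T\})=\chi^*(T)\qquad\text{for all }T\subseteq U.
\]
\end{definition}

Our goal is to find a virtual clique whenever $Q$ exceeds a polynomial in $b$. For the rest of this section fix $k\ge2$, put
\[
m=k+k(k+1)/2+1,
\]
and fix a $(k,b)$-labelling $\chi$ of $G(m,Q)$ with $b\geq1$. A \emph{window} is a subset of $[m]$ of size at most $k$.

We first describe a random experiment. Consider a finite set of \emph{slots}. Each slot $a$ has a part $v(a)\in[m]$ and a \emph{tag} $\gamma(a)\in[m-1]$, and each part has at most $Q$ slots. Choose shares $i_a\in[Q]$ uniformly, subject to the condition that slots of the same part get different shares. Independently, choose a uniform permutation $\pi_\ell$ of $[m-1]$ for each address $\ell$. Fill slot $a$ with the vertex
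\[
z_a=\bigl(v(a),\ i_a,\ \ell\mapsto\pi_\ell(\gamma(a))\bigr).
\]
A \emph{face} is a set $\sigma$ of at most $k$ slots with distinct parts and distinct tags. Its vertices always form a clique, so it has a random label
\[
Y_\sigma=\chi(\{z_a\mid a\in\sigma\}).
\]

\begin{lemma}\label{lem:sym}
The joint distribution of the vertices in a set $V$ of slots is unchanged by
\begin{description}
\item[(i)] adding or deleting slots outside $V$, or renaming slots while keeping their parts and tags;
\item[(ii)] replacing the tags $\gamma$ by tags $\gamma'$ such that, for all $a,a'\in V$ in different parts, $\gamma(a)=\gamma(a')$ iff $\gamma'(a)=\gamma'(a')$.
\end{description}
\end{lemma}

\begin{proof}
Part (i) holds because the restriction of a uniform injection is a uniform injection.

For (ii), fix the shares. The values at different addresses are then independent. The slots active at one address $\ell$ lie in different parts, since slots of the same part have different shares. Hence some permutation of $[m-1]$ carries $\gamma$ to $\gamma'$ on these slots. Composing $\pi_\ell$ with this permutation does not change the distribution of $\pi_\ell$. \qed
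\end{proof}

Divide the $m-1$ tags into $k$ \emph{principal} tags and the \emph{auxiliary} tags $(j,p)$, where $1\le p\le j\le k$. We call $j$ the \emph{level} of $(j,p)$. Each $v\in[m]$ will also serve as a \emph{principal slot} of part $v$.

\begin{definition}
A \emph{scheme} consists of a nonempty family $\mathcal K$ of windows closed under subsets, a finite set of auxiliary slots with auxiliary tags, and a nonempty finite family $\mathcal F$ of sets of principal and auxiliary slots. Every $\sigma\in\mathcal F$ must satisfy the following:
\begin{description}
\item[1)] $\sigma$ has at most $k$ slots, and they lie in distinct parts;
\item[2)] its set $\sigma\cap[m]$ of principal slots belongs to $\mathcal K$;
\item[3)] its auxiliary slots have distinct tags, all of level greater than $|\sigma\cap[m]|$.
\end{description}
The \emph{size} of the scheme is $|\mathcal F|$ plus the number of auxiliary slots.
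\end{definition}

For any window $U$, not necessarily in $\mathcal K$, the \emph{experiment for $U$} uses all auxiliary slots and the principal slots in $U$. The latter receive distinct principal tags; by Lemma \ref{lem:sym}(ii) it does not matter which. Every member of
\[
\mathcal F_U=\{\sigma\in\mathcal F\mid\sigma\cap[m]\subseteq U\}
\]
is then a face. Let $\mu_U$ be the distribution of $(Y_\sigma)_{\sigma\in\mathcal F_U}$.

A \emph{$\delta$-solution} of the scheme is a random family of labels $(Y^*_\sigma)_{\sigma\in\mathcal F}$ whose restriction to $\mathcal F_U$ is within distance $\delta$ of $\mu_U$ for every window $U$.

The next lemma removes one maximal set $T$ from $\mathcal K$. The labels that depend on all of $T$ will be sampled from labels in which some slots of $T$ are replaced by auxiliary copies.

\begin{lemma}\label{lem:elim}
Consider a scheme of size $N$ and a nonempty maximal member $T$ of $\mathcal K$. Let $0<\varepsilon<1$, put $t=\lceil bN/\varepsilon^2\rceil$, and suppose that $Q\ge N+t^2+1$. Then there is a scheme with family $\mathcal K\setminus\{T\}$ and size at most $(k+1)Nt^{2k}$ such that, if it has a $\delta$-solution, the original scheme has a $(\delta+\varepsilon)$-solution.
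\end{lemma}

\begin{proof}
Write $T=\{v_1,\dots,v_j\}$, $d=bN$ and
\[
\mathcal T=\{\sigma\in\mathcal F\mid\sigma\cap[m]=T\}.
\]
A \emph{copy} of $v_p$ is a new auxiliary slot with part $v_p$ and tag $(j,p)$. For a tuple $\bar a=(a_1,\dots,a_j)$ of slots with $a_p$ in part $v_p$, let $\sigma[\bar a]$ result from $\sigma$ by replacing each $v_p\in\sigma$ by $a_p$. Put
\[
L(\bar a)=(Y_{\sigma[\bar a]})_{\sigma\in\mathcal T},\qquad L=L(v_1,\dots,v_j).
\]
The auxiliary tags in members of $\mathcal T$ have level greater than $j$. So the sets occurring in $L(\bar a)$ are faces when each $a_p$ is $v_p$ or one of its copies.

\medskip\noindent\emph{The new scheme.}
Take $s$ copies of each $v_p$. Let $B_s$ be the family of all $L(\bar a)$ where each $a_p$ is $v_p$ or one of its copies, and at least one is a copy. The function $h(s)=\Ent(L\mid B_s)$ is non-increasing and takes values in $[0,d]$. Hence some $s\in\{0,t,\dots,t^2-t\}$ satisfies
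\begin{equation}\label{eq:flat}
h(s)-h(s+t)\le d/t.
\end{equation}
Fix this $s$ and write $B=B_s$.

Form the new scheme by adding these copies, deleting $\mathcal T$ from $\mathcal F$, and adding the faces that occur in $B$. (If the family becomes empty, add the empty face.) The principal slots of each new face form a proper subset of $T$, so conditions 1)--3) hold for $\mathcal K\setminus\{T\}$. The size is at most $N(s+1)^k+ks\le(k+1)Nt^{2k}$.

\medskip\noindent\emph{Conditional independence.}
Let $U\supseteq T$ be a window and put $W=(Y_\sigma)_{\sigma\in\mathcal F_U\setminus\mathcal T}$. We claim that
\begin{equation}\label{eq:ci}
\Inf(L;W\mid B)\le2\varepsilon^2.
\end{equation}

Add to the experiment for $U$, besides the copies, $t-1$ further slots with the same part and the same principal tag as $v_p$, for each $p$. Call these slots, together with $v_p$ itself, the \emph{twins} of $v_p$. Let $X_p$ consist of the $t$ twins and the $s$ copies of $v_p$. Put $X=X_1\times\dots\times X_j$, and let $J\subseteq X$ be the set of the $t^j$ tuples made of twins only.

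For $\bar a\in J$, define $B(\bar a)$ and $W(\bar a)$ like $B$ and $W$, with $a_p$ in place of $v_p$. By Lemma \ref{lem:sym}(i), $(L(\bar a),B(\bar a),W(\bar a))$ has the same distribution as $(L,B,W)$. We estimate
\[
\eta=\Ent\bigl((L(\bar a))_{\bar a\in J}\bigm|(L(\bar a))_{\bar a\in X\setminus J}\bigr)
\]
from both sides.

Since $T$ is maximal in $\mathcal K$, each $\sigma\in\mathcal F_U\setminus\mathcal T$ omits some $v_p$. Thus $\sigma[\bar a]$ takes at most $t^{j-1}$ values as $\bar a$ ranges over $J$, and the whole family $(W(\bar a))_{\bar a\in J}$ has entropy at most $t^{j-1}d$. Moreover, each $B(\bar a)$ is part of the condition in $\eta$. Therefore
\begin{equation}\label{eq:upper}
\eta\le t^{j-1}d+t^j\,\Ent(L\mid B,W).
\end{equation}

On the other hand, the chain rule gives
\[
\eta\ge\sum_{\bar a\in J}\Ent\bigl(L(\bar a)\bigm|(L(\bar c))_{\bar c\in X\setminus\{\bar a\}}\bigr).
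\]
Fix one term. It involves only the slots in $X_1,\dots,X_j$ and auxiliary slots of level greater than $j$. Among these slots, the principal tag of $v_p$ and the tag $(j,p)$ occur only in part $v_p$. By Lemma \ref{lem:sym}, we may therefore give the tag $(j,p)$ to every twin of $v_p$ other than $a_p$ without changing the distribution. Each $a_p$ then has $s+t-1$ copies, so the term equals $h(s+t-1)$. Hence
\begin{equation}\label{eq:lower}
\eta\ge t^j\,h(s+t).
\end{equation}
Combining \eqref{eq:flat}, \eqref{eq:upper} and \eqref{eq:lower}, we obtain
\[
\Ent(L\mid B,W)\ge h(s+t)-d/t\ge\Ent(L\mid B)-2d/t,
\]
which proves \eqref{eq:ci}.

\medskip\noindent\emph{Transferring a solution.}
Take a $\delta$-solution of the new scheme, and let $B^*$ be its restriction to the faces of $B$. Draw $L^*$ from the conditional distribution of $L$ given $B=B^*$, or choose it arbitrarily if this event has probability zero. By Lemma \ref{lem:sym}, this rule does not depend on a choice of window. Use $L^*$ on $\mathcal T$ and keep the given labels on $\mathcal F\setminus\mathcal T$.

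If $U\not\supseteq T$, the restriction to $\mathcal F_U$ is unchanged and is within $\delta$ of $\mu_U$. If $U\supseteq T$, the given labels on the faces of $B$ and $W$ are within $\delta$ of $(B,W)$. Applying our rule to $(B,W)$ itself gives a distribution within $\varepsilon$ of $(L,B,W)$, by \eqref{eq:pinsker} and \eqref{eq:ci}. The triangle inequality gives the bound $\delta+\varepsilon$. \qed
\end{proof}

\begin{theorem}\label{thm:virtual}
For every $k\ge2$ there are $m$ and $c$ such that, whenever $b\ge1$ and $Q\ge(2b)^c$, every $(k,b)$-labelling of $G(m,Q)$ has a virtual clique.
\end{theorem}

\begin{proof}
Let $m$ be as above, let $M$ be the number of windows, and put $\varepsilon=1/M^2$. Start with the scheme that has no auxiliary slots and in which both $\mathcal K$ and $\mathcal F$ consist of all windows. Apply Lemma \ref{lem:elim} $M-1$ times, until $\mathcal K=\{\emptyset\}$.

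Each step replaces the size $N$ by at most a fixed polynomial in $bN$, and $M$ depends only on $k$. So there is a $c$, depending only on $k$, for which $Q\ge(2b)^c$ suffices at every step.

In the last scheme all the distributions $\mu_U$ coincide, so it has a $0$-solution. Hence the first scheme has a $\delta$-solution $Y^*$ with $\delta<1/M$. For each window $U$, the family $(Y^*_T)_{T\subseteq U}$ lies outside the support of $\mu_U$ with probability at most $\delta$. By the union bound, some outcome of $Y^*$ lies in all $M$ supports. Every point in the support of $\mu_U$ is the family of labels of a clique of type $U$ and its subcliques. This outcome is therefore a virtual clique. \qed
\end{proof}

\begin{remark}
A polynomial dependence on $b$ is necessary. A vertex can be described by $O(Q^{m-1})$ bits. If each vertex is labelled by its own description, then a virtual clique gives a clique of type $[m]$, which does not exist.
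\end{remark}

\section{Expressive power of $\SOA$}

Let $\tau=\{succ,\cmin,\cmax,C,D,E,O\}$, where $C,D$ are unary, $succ,E,O$ are binary, and $\cmin,\cmax$ are constants. Call a $\tau$-structure \emph{standard} if $succ$ is the successor relation of a linear order on a subset $H$ of the domain, with least element $\cmin$ and greatest element $\cmax$. The elements outside $H$ are unordered.

Fix $r\ge0$ and let $\bar h,\bar h'$ be tuples of $r+1$ variables. The quantifier-free formula
\[
next(\bar h,\bar h')=\bigvee_{i}\Bigl(\bigwedge_{j<i}h_j=h'_j\wedge succ(h_i,h'_i)\wedge\bigwedge_{j>i}(h_j=\cmax\wedge h'_j=\cmin)\Bigr)
\]
defines the lexicographic successor of a tuple in $H^{r+1}$. Put
\[
\beta(x,\bar h)=\bigl(Oxh_1\wedge\neg(Rx\bar h\leftrightarrow P\bar h)\bigr)\vee\bigl(Ch_1\wedge Fxh_1\bigr).
\]

\begin{definition}
$\Phi_r$ is the $\Sigma_3(\forall)$ sentence
\[
\exists R\,\forall P\,\exists F\exists S\,\forall x\forall y\forall\bar h\forall\bar h'
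\left(\begin{array}{cl}
&(Dx\to Sx\,\overline{\cmin})\\
\wedge&(Sx\bar h\wedge\neg\beta(x,\bar h)\wedge next(\bar h,\bar h')\to Sx\bar h')\\
\wedge&(Sx\,\overline{\cmax}\wedge\neg\beta(x,\overline{\cmax})\to\bot)\\
\wedge&(Exy\wedge Fxh_1\wedge Fyh_1\to\bot)
\end{array}\right).
\]
\end{definition}

Fix $R,P,F$ on a standard structure. The first three conjuncts hold for some $S$ if and only if
\begin{equation}\label{eq:wit}
\text{every }x\in D\text{ satisfies }\beta(x,\bar h)\text{ for some }\bar h\in H^{r+1}.
\end{equation}
Indeed, if $x\in D$ has no such tuple, the first two conjuncts force $Sx\,\overline{\cmax}$ and the third fails. Conversely, under \eqref{eq:wit}, let $Sx\bar h$ hold when $x\in D$, $\bar h\in H^{r+1}$, and no earlier tuple satisfies $\beta$ with $x$.

Thus $\Phi_r$ says that each $x\in D$ can be given a partial pattern $R(x,\cdot)$ such that, for every $P$, the elements whose patterns agree with $P$ have a proper colouring with colours in $C$.

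We now define two standard structures. Let $m\ge2$, let $n$ be a positive multiple of $m$, and put $Q=2^{n^{r+1}/m}$. In both structures $H=[n]$ has its usual order and $C=[m-1]\subseteq H$. Partition $H$ into sets $H_1,\dots,H_m$ of equal size.
\begin{itemize}
\item In $\mathcal A_{m,n}$, the set $D$ consists of new elements $a_1,\dots,a_m$. The relation $E$ joins any two distinct ones, and $O$ relates $a_v$ to the elements of $H_v$.
\item In $\mathcal B_{m,n}$, the graph $(D,E)$ is $G(m,Q)$, and $O$ relates each vertex of part $v$ to the elements of $H_v$.
\end{itemize}
In each case the domain is the disjoint union of $H$ and $D$.

\begin{lemma}\label{lem:AB}
$\mathcal A_{m,n}\nvDash\Phi_r$ and $\mathcal B_{m,n}\models\Phi_r$.
\end{lemma}

\begin{proof}
Given $R$ on $\mathcal A_{m,n}$, let $P\bar h$ have the truth value of $Ra_v\bar h$ for $\bar h\in H_v\times H^r$. The first disjunct of $\beta$ is then false for all $x\in D$ and $\bar h\in H^{r+1}$. So \eqref{eq:wit} gives each $a_v$ an element $h\in C$ with $Fa_vh$. Two of the $a_v$ get the same element, which violates the last conjunct.

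For $\mathcal B_{m,n}$, fix for each $v$ a numbering of the subsets of $H_v\times H^r$ by $[Q]$. For a vertex $z=(v,i,f)$, let $R(z,\cdot)$ be the subset with number $i$. Given $P$, let $\ell_v$ be the number of $P\cap(H_v\times H^r)$. This defines an address $\ell$. Let $Fzh$ hold exactly when $z$ is active at $\ell$ and $f(\ell)=h$.

An inactive vertex satisfies the first disjunct of $\beta$ for some tuple, and an active one satisfies the second. So \eqref{eq:wit} holds. The last conjunct holds by the definition of adjacency. \qed
\end{proof}

\begin{proposition}\label{pro:transfer}
For every $\tau$-sentence $\Psi\in\SOA_r$ there are $m$ and $n$ such that $\mathcal B_{m,n}\models\Psi$ implies $\mathcal A_{m,n}\models\Psi$.
\end{proposition}

\begin{proof}
Write
\[
\Psi=\forall\bar P_0\,\exists\bar R_1\,\forall\bar P_1\cdots\exists\bar R_t\,\forall\bar P_t\,\forall\bar x\,\theta,
\]
where blocks may be empty and the variables in $\bar P_1,\dots,\bar P_{t-1}$ have arity at most $r$. Let $k\ge2$ bound the length of $\bar x$ and the arities of all relation variables. Take $m$ and $c$ from Theorem \ref{thm:virtual}. Let $n$ be a multiple of $m$, to be chosen large in terms of $\Psi$, and write $\mathcal A,\mathcal B$ for the two structures.

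Let $\rho:B\to A$ fix $H$ and send the vertices of part $v$ to $a_v$. Put $A_U=H\cup\{a_v\mid v\in U\}$. For every clique $Z$ of type $U$, the map $\rho$ is an isomorphism between the substructures on $H\cup Z$ and $A_U$. The \emph{lift} of a relation on $A$ is its preimage under $\rho$.

Suppose $\mathcal B\models\Psi$, and fix a winning strategy for the existential player on $\mathcal B$. Let an opening move $\bar P_0$ on $\mathcal A$ be given. We construct a winning continuation.

\medskip\noindent\emph{The labelling.}
Let $p$ range over all sequences $(\bar P_1,\dots,\bar P_{t-1})$ of moves on $\mathcal A$. There are $2^{O(n^r)}$ of them. Play the lifts of $\bar P_0$ and $p$ on $\mathcal B$, and let $\bar R_1^p,\dots,\bar R_t^p$ be the answers of the strategy.

For a clique $Z$ of type $T$ with $|T|\le k$, let $\chi(Z)$ record, for every $p$, the restrictions of these answers to $H\cup Z$, transported to $A_T$ by $\rho$. After padding, this is a $(k,b)$-labelling with
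\[
\log b=O(n^r+\log n).
\]
The implied constant depends only on $\Psi$ and $r$. Since $\log Q=n^{r+1}/m$, we have $Q\ge(2b)^c$ for large $n$. So there is a virtual clique $\chi^*$.

\medskip\noindent\emph{The strategy.}
For each $p$, define relations $\bar R_1^{*p},\dots,\bar R_t^{*p}$ on $A$ as follows. Given a tuple of length at most $k$, let $T$ be the set of those $v$ for which $a_v$ occurs in it, and read the truth value of the tuple from $\chi^*(T)$.

The answer $\bar R_i^p$ depends only on the first $i-1$ moves of $p$. Since each $\chi^*(T)$ is the label of an actual clique of type $T$, the same holds for $\bar R_i^{*p}$. These relations therefore form a strategy on $\mathcal A$.

To see that it wins, take any $p$, any last move $\bar P_t$, and any values $\bar d$ for $\bar x$. Let $U$ be the set of those $v$ for which $a_v$ occurs in $\bar d$. Choose a clique $Z$ of type $U$ on whose subcliques $\chi$ agrees with $\chi^*$. Then $\rho:H\cup Z\to A_U$ is an isomorphism that also carries the lifted universal moves to the original ones, and each $\bar R_i^p$ to $\bar R_i^{*p}$. The formula $\theta$ holds for the preimage of $\bar d$ in $H\cup Z$, because the strategy on $\mathcal B$ wins. As $\theta$ is quantifier-free, it holds for $\bar d$. \qed
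\end{proof}

Lemma \ref{lem:AB} and Proposition \ref{pro:transfer} give the main theorem.

\begin{theorem}\label{thm:main}
For every $r\ge0$, the $\Sigma_3(\forall)$ sentence $\Phi_r$ is not equivalent on all finite structures to any sentence of $\SOA_r$. Consequently, over the fixed vocabulary $\tau$,
\[
\SOA_0\subset\SOA_1\subset\SOA_2\subset\cdots.
\]
\end{theorem}

In particular, no bound on the arity of relation variables gives the full power of $\SOA$ over $\tau$, even with unboundedly many alternations.

\begin{corollary}\label{cor:levels}
On all finite structures, $\Sigma_1(\forall)\subset\Pi_2(\forall)\subset\Sigma_3(\forall)$.
\end{corollary}

\begin{proof}
The sentence $\Phi_0$ has no equivalent in $\Pi_2(\forall)$, which gives the second separation. Write $\Phi_0=\exists R\,\phi$, where $\phi$ is a $\Pi_2(\forall)$ sentence over $\tau\cup\{R\}$. If $\phi$ had an equivalent in $\Sigma_1(\forall)$, so would $\Phi_0$. This gives the first. \qed
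\end{proof}

\section{Expressive power of extended logics}

We now return to the shape of the clauses. Let $\Gamma$ be a finite set of relations on $\{0,1\}$ that contains equality, $\{0\}$ and $\{1\}$.

\begin{definition}
The extended logic SO-E$\Gamma$ is the set of sentences
\[
\forall\bar P_1\exists\bar R_1\cdots\forall\bar P_t\exists\bar R_t\,\forall\bar x\,(C_1\wedge\dots\wedge C_q)
\]
where each $C_i$ has the form $\beta\to\varrho(\alpha_1,\dots,\alpha_s)$ and
\begin{description}
\item[1)] $\beta$ is quantifier-free and contains no existential relation variable,
\item[2)] each $\alpha_j$ is an atom formed with an existential relation variable,
\item[3)] $\varrho\in\Gamma$ is applied to the truth values of these atoms.
\end{description}
The logic \emph{collapses} if each of its sentences is equivalent to one with $t=1$.
\end{definition}

\begin{example}
Let $\Gamma$ consist of equality and the Horn clauses with at most three literals. Longer Horn clauses can be split with new existential variables, so SO-E$\Gamma$ has the same expressive power as SO-EHORN.
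\end{example}

Call $\Gamma$ \emph{Horn}, \emph{dual Horn}, \emph{Krom} or \emph{affine} if all its relations are defined by conjunctions of Horn clauses, of dual Horn clauses, of clauses with at most two literals, or of linear equations modulo 2, respectively. We use Schaefer's expressibility theorem \cite[Theorem 3.0]{schaefer}. If $\Gamma$ has one of these four properties, so does every relation defined from $\Gamma$ by conjunction and existential quantification. Otherwise every Boolean relation can be defined in this way.

The next lemma is a logical form of the co-NP upper bounds for extended quantified Boolean formulas with boundedly many alternations \cite{fkk,chen}. The new part of the classification is its converse.

\begin{lemma}\label{lem:collapse}
If $\Gamma$ is Horn, dual Horn, Krom or affine, then SO-E$\Gamma$ collapses.
\end{lemma}

\begin{proof}
Consider an innermost subformula $\exists\bar R\,\forall\bar P\,\psi$ with $\psi=\exists\bar S\,\forall\bar x\,\theta$. Let $\bar R$ consist of $q\ge1$ variables of arity at most $e$. Fix a structure $\mathcal A$ and values of the outer relation variables. A value of $\bar R$ is a string of $N\le q|A|^e$ bits. By Schaefer's theorem, for each $\bar P$ the set of strings satisfying $\psi$ is defined by clauses or equations of the given kind.

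If these sets have empty intersection, then so do at most $4N^2$ of them. In the Horn and dual Horn cases, unit propagation reaches a contradiction using at most $N+1$ clauses. A minimal inconsistent linear system has at most $N+1$ equations. In the Krom case there are at most $4N^2$ nonempty clauses.

Put $c=4q^2$. A list of $c|A|^{2e}$ values of $\bar P$ is coded by tuples $\bar P'_1,\dots,\bar P'_c$ of relations with $2e$ additional arguments $\bar z$. Hence the subformula is equivalent to
\[
\forall\bar P'_1\cdots\forall\bar P'_c\,\exists\bar R\,\bigwedge_{i=1}^{c}\forall\bar z\,\psi_i,
\]
where $\psi_i$ is $\psi$ with $\bar P'_i(\bar z,\cdot)$ in place of $\bar P$. In each conjunct, rename the variables $\bar S$ and give them the additional arguments $\bar z$. Their quantifiers can then be moved in front of $\forall\bar z$, as in \cite[Lemma 1]{fz}. The clauses keep their shape and the prefix has become $\forall\exists$. Repeating this step proves the lemma. \qed
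\end{proof}

\begin{theorem}
Let $\Gamma$ be a finite set of Boolean relations containing equality and the two constants. Then SO-E$\Gamma$ collapses on all finite structures if and only if $\Gamma$ is Horn, dual Horn, Krom or affine.
\end{theorem}

\begin{proof}
One direction is Lemma \ref{lem:collapse}. Suppose $\Gamma$ has none of the four properties. Let $\theta(\bar x)$ be the matrix of $\Phi_0$, and let $\bar\alpha$ list its atoms formed with existential variables. Write $\theta$ as
\[
\bigwedge_\beta\bigl(\beta\to\varrho_\beta(\bar\alpha)\bigr),
\]
where $\beta$ ranges over the complete truth assignments to the other atoms and each $\varrho_\beta$ is a Boolean relation.

By Schaefer's theorem, $\varrho_\beta$ is defined by an existentially quantified conjunction of relations from $\Gamma$. Replace each quantified Boolean variable by an atom $W\bar x$, with a new variable $W$ in the last existential block. The result is an SO-E$\Gamma$ sentence equivalent to $\Phi_0$. A collapse would give it an equivalent in $\Pi_2(\forall)$, contrary to Theorem \ref{thm:main}. \qed
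\end{proof}

\section{Conclusion}

On all finite structures, the fragments $\Sigma_1(\forall)$, $\Pi_2(\forall)$ and $\Sigma_3(\forall)$ have strictly increasing expressive power. The arity of the inner universal variables gives an infinite strict hierarchy in $\SOA$, and neither further alternations nor existential variables of higher arity can compensate for it. Among the extended logics of Boolean relations with equality and constants, exactly the Horn, dual Horn, Krom and affine ones collapse to two blocks. None of these results needs a complexity assumption.

It remains open whether the alternation hierarchy of $\SOA$ can be proved infinite when all arities are unrestricted. Proposition \ref{pro:transfer} records the answers to all inner universal moves in a single label, and this is where the arity bound is used. A natural next step is a version of Theorem \ref{thm:virtual} with several rounds of labels, each depending on the virtual clique chosen in the previous round.

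\end{document}
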